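# General Split Feasibility Problems with Identical Iterates in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when two general split feasibility problems produce the same iterates in the algorithm of Eslamian and Latif, run with fixed relative weights and a step size common to all constraints. For consistent problems, the iterates depend on the constraints only through the function $\sum_i\gamma_i1_{C_i\times Q_i}$. We prove converses when the origin is interior to every set and the iterates agree for every bounded linear operator. If the spaces are separable and the sets of one problem are bounded and strictly convex, this function is a complete invariant. For polyhedra with a bounded number of facets, all further coincidences are generated by the Pythagorean identity for orthogonal constraints.

## 1. Introduction

Let $H$ and $K$ be nonzero real Hilbert spaces. By a *system* we mean a finite or countable family of triples $(C_i,Q_i,\gamma_i)$, where $C_i\subset H$ and $Q_i\subset K$ are nonempty closed convex sets and the weights $\gamma_i>0$ add up to $1$. Let $A:H\to K$ be a nonzero bounded linear operator.

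(a) The *general split feasibility problem* (GSFP) asks for a point $x$ with
$$x\in\bigcap_iC_i,\qquad Ax\in\bigcap_iQ_i.\tag{1}$$

(b) The *multiple-set split feasibility problem* (MSSFP) is the case of a finite system.

(c) The *convex feasibility problem* (CFP) is the case in which every $Q_i$ equals $K$.

Split feasibility goes back to Censor and Elfving [1], and the basic algorithms for finite systems appear in [2, 3]. Eslamian and Latif [4] introduced the GSFP and solved it by the viscosity method of Moudafi [5]. With fixed relative weights and a step size common to all constraints, their algorithm reads
$$x_{n+1}=\alpha_nx_n+\beta_nf(x_n)+(1-\alpha_n-\beta_n)T_{A,\lambda_n}x_n,\tag{2}$$
where $f$ is a contraction and
$$T_{A,\lambda}=\sum_i\gamma_iP_{C_i}\bigl(I-\lambda A^*(I-P_{Q_i})A\bigr),\qquad 0<\lambda<2/\|A\|^2.\tag{3}$$
Under their hypotheses, the limit of (2) depends on the system only through its solution set. We ask how much of the system the iterates themselves retain.

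(d) The *identification problem* is to decide when two systems have the same operators (3).

Two sources of coincidence are classical. If $C\cup D$ is convex, then (see [6, Chapter 4])
$$P_C+P_D=P_{C\cup D}+P_{C\cap D}.\tag{4}$$
If the normals of a polyhedron $D$ are orthogonal to those of a polyhedron $E$, then the theorem of Pythagoras gives
$$P_D+P_E=P_{D\cap E}+P_H.\tag{5}$$
Zarantonello [7] and Bauschke, Bui, and Wang [8] determined when sums and finite convex combinations of projections are again projections. Their results thus concern relations with a single projection on one side. For finitely many compact sets in Euclidean space, the work of Groemer [9] and Schneider [10] extends (4) to every linear identity between indicator functions. Locally finite planar families are studied from the viewpoint of valuations in [11]. We know of no earlier description of all linear relations among projections onto polyhedra with a common interior point, even for finite families.

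In this paper, we study (d) through the *coverage function*
$$\Gamma(x,y)=\sum_i\gamma_i1_{C_i}(x)1_{Q_i}(y),\qquad (x,y)\in H\times K.\tag{6}$$
It records only the weight of the constraints that hold at each point. Nevertheless, it determines (3) for consistent problems (Theorem 5).

For the converse, we take the origin to be interior to the sets and let $A$ and $\lambda$ vary. Theorem 6 reduces the question to linear relations among metric projections. Theorem 7 finds these relations for strictly convex sets in separable spaces, and Theorem 8 finds them for polyhedra with boundedly many facets. Both theorems apply directly to the CFP, where $A$ plays no role. Theorem 9 gives the resulting answer for the GSFP.

## 2. Preliminaries

For a nonempty closed convex set $C$, we write $P_C$ for the metric projection, $d_C$ for the distance function, and
$$R_C=I-P_C,\qquad v_C=1-1_C.$$
Both $P_C$ and $R_C$ are nonexpansive, $R_C$ is the gradient of $d_C^2/2$, and
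$$P_C(x+tR_Cx)=P_Cx,\qquad t\ge-1.\tag{7}$$
If $0\in C$, then $\|P_Cx\|\le\|x\|$ and
$$\|R_Cx\|^2\le\langle R_Cx,x\rangle\le\|x\|^2.\tag{8}$$
All coefficient sequences $\{c_i\}$ and $\{a_l\}$ below are real and absolutely summable. Limits are passed through the corresponding series by dominated convergence.

A *polyhedron* is a nonempty intersection of finitely many closed half-spaces; the whole space is allowed. Its *normal space* is the span of the normals of these half-spaces. This span does not depend on the description, and its dimension is the *rank*. Two polyhedra $D,E$ are *orthogonal* if their normal spaces are orthogonal. In that case (5) says that $R_D+R_E-R_{D\cap E}=0$, whereas
$$v_D+v_E-v_{D\cap E}=v_Dv_E.\tag{9}$$
We denote by $\mathcal N(H)$ the space of functions $\sum_la_lv_{D_l}v_{E_l}$, where each $D_l,E_l$ is a pair of orthogonal polyhedra containing $0$.

A closed convex set with nonempty interior is *strictly convex* if each of its boundary points is an extreme point.

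**Lemma 1** (see [12, Theorem 6.42]). *A Lipschitz mapping from an open subset of a separable Hilbert space into a Hilbert space is Gâteaux differentiable on a dense subset of its domain.*

**Lemma 2** (see [13]). *Let $C_0$ be a polyhedron in a Euclidean space $U$. For a nonempty face $F$, let $V_F=\operatorname{span}(F-F)$, and let $N_F$ be the normal cone of $C_0$ at the relative interior points of $F$. Then $U$ is the orthogonal sum of $V_F$ and $\operatorname{span}N_F$. The sets $F+N_F$ cover $U$ and have disjoint interiors, and $P_{C_0}(p+n)=p$ for $p\in F$ and $n\in N_F$.*

The next lemma adapts Hadwiger's construction of the Euler characteristic [14] to infinite sums.

**Lemma 3.** *Let $\{C_i\}$ be a countable family of closed convex, possibly empty, subsets of a Hilbert space. If $\sum_ic_i1_{C_i}=0$ everywhere, then $\sum_{i:\,C_i\ne\emptyset}c_i=0$.*

*Proof.* Discard the empty sets. First, suppose that the sets are compact subsets of $\mathbb R^d$. We use induction on $d$, the case $d=0$ being trivial. Let $[s_i,t_i]$ be the range of the last coordinate on $C_i$. Applying the induction hypothesis to horizontal sections gives $\sum_ic_i1_{[s_i,t_i]}(t)=0$ for every $t$. Subtracting the limit from the right yields $\sum_{i:\,t_i=t}c_i=0$. Now sum over the values of $t$ that occur.

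In general, choose $z_i\in C_i$ and let $Z_N=\operatorname{conv}\{z_1,\dots,z_N\}$. The first part, applied to the sets $C_i\cap Z_N$, gives $\sum_{i:\,C_i\cap Z_N\neq\emptyset}c_i=0$. Let $N\to\infty$. ∎

For finite families of compact sets in $\mathbb R^d$, the following lemma expresses the additivity of Schneider's index [10].

**Lemma 4.** *Let $\{C_i\}$ be a countable family of nonempty closed convex subsets of a Hilbert space, with $\sum_ic_i1_{C_i}=0$. Then $\sum_{i:\,P_{C_i}x=p}c_i=0$ for all points $x$ and $p$.*

*Proof.* Let $B$ be the closed ball with center $x$ and radius $\|x-p\|$. Then $P_Cx=p$ if and only if $C\cap B=\{p\}$. Every $z\in B$ satisfies $2\langle z-p,x-p\rangle\ge\|z-p\|^2$. Hence the closed convex sets
$$B_n=\{z\in B:\langle z-p,x-p\rangle\ge1/n\}$$
increase to $B\setminus\{p\}$. The required sum therefore equals
$$\sum_{i:\,C_i\cap B\ne\emptyset}c_i-\lim_{n\to\infty}\sum_{i:\,C_i\cap B_n\ne\emptyset}c_i,$$
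which is zero by Lemma 3. ∎

Adjoining $H$ to the family and grouping the indices by the value of $P_{C_i}x$, we obtain, for sets containing $0$,
$$\sum_ic_iv_{C_i}=0\quad\Longrightarrow\quad\sum_ic_iR_{C_i}=0.\tag{10}$$

## 3. Main Results

When two systems are compared, primes refer to the second. We list the pairs of both systems in one sequence $(C_i,Q_i)$. We let $c_i$ be the weight of the pair, with a minus sign if it comes from the second system. Thus $\sum_ic_i=0$ and
$$\Delta:=\Gamma-\Gamma'=\sum_ic_i1_{C_i\times Q_i}.$$

Our first result needs no regularity of the sets.

**Theorem 5.** *Let two systems have the same coverage function, and suppose that (1) has a solution for each of them. Then $T_{A,\lambda}=T'_{A,\lambda}$ for every $\lambda\in(0,2/\|A\|^2)$. Hence, with the same starting point, contraction, and parameters, (2) generates the same sequence for both.*

*Proof.* The operators averaged in (3) are uniformly Lipschitz and fix every solution, so both series converge absolutely. Fix $x$, and put $u_q=x-\lambda A^*(Ax-q)$ for $q\in K$. Apply Lemma 4 to the sets $C_i\times Q_i$ at the point $(u_q,Ax)$. It shows that the $c_i$ add up to zero over each class
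$$\{i:P_{Q_i}Ax=q,\ P_{C_i}u_q=p\}.$$
These classes partition the indices, and an index in the displayed class contributes $c_ip$ to $T_{A,\lambda}x-T'_{A,\lambda}x$. Hence this difference is zero. ∎

If all sets contain the origin, then (1) is consistent for every $A$. We call two such systems *equivalent* if $T_{A,\lambda}=T'_{A,\lambda}$ for every nonzero bounded linear $A$ and every $\lambda\in(0,2/\|A\|^2)$.

**Theorem 6.** *Suppose that $0\in\operatorname{int}C_i$ and $0\in Q_i$ for all pairs of two systems. The systems are equivalent if and only if*
$$\sum_ic_i1_{Q_i}(y)R_{C_i}x=0\quad\text{and}\quad\sum_ic_iR_{Q_i}y=0\qquad\text{for all }x\in H,\ y\in K.\tag{11}$$

*Proof.* Since $\sum_ic_i=0$, we have
$$T_{A,\lambda}x-T'_{A,\lambda}x=-\lambda A^*\sum_ic_iR_{Q_i}Ax-\sum_ic_iR_{C_i}(x-\lambda A^*R_{Q_i}Ax).\tag{12}$$

First, we show that the first identity in (11) makes the last series in (12) vanish. For $u,h\in H$, apply Lemma 4 to the sets $Q_i$ with coefficients $c_i\langle R_{C_i}u,h\rangle$. Since $h$ is arbitrary,
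$$\sum_{i:\,P_{Q_i}Ax=q}c_iR_{C_i}u=0.$$
Take $u=x-\lambda A^*(Ax-q)$ and sum over $q$ to obtain the claim. In particular, (11) implies equivalence.

Next, assume equivalence. Fix $y\ne0$ and put $s_i=\langle R_{Q_i}y,y\rangle/\|y\|^2$. By (8), $0\le s_i\le1$, and $s_i=0$ exactly when $y\in Q_i$. For $x\ne0$ and $0<\theta<2$, choose
$$A=\frac{\langle\cdot,x\rangle}{\|x\|^2}\,y,\qquad\lambda=\theta\,\frac{\|x\|^2}{\|y\|^2}.\tag{13}$$
Equality of the two operators at $x$ gives
$$\sum_ic_iP_{C_i}\bigl((1-\theta s_i)x\bigr)=0.$$
The numbers $s_i$ do not depend on $x$. Fix unit vectors $e,h\in H$ and put $\varphi_i(t)=\langle P_{C_i}(te),h\rangle$. Then $|\varphi_i(t)|\le|t|$ and
$$\sum_ic_i\varphi_i(t-\tau s_i)=0,\qquad 0<\tau<2t.$$
Consequently, for $\psi\in C_c^\infty(0,\infty)$, the smooth function
$$\tau\longmapsto\sum_ic_i\int\varphi_i(t)\psi(t+\tau s_i)\,dt$$
vanishes for small $\tau>0$. Its $n$th derivative at $0$ is $\int M_n\psi^{(n)}$, where $M_n=\sum_ic_is_i^n\varphi_i$. Thus $M_n$ is a polynomial on $(0,\infty)$.

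Since $|M_n(t)|\le t\sum_i|c_i|$, the quotient $M_n(t)/t$ is constant. Letting $t\downarrow0$ and using $0\in\operatorname{int}C_i$, we find that this constant is $\sum_ic_is_i^n\langle e,h\rangle$. Therefore
$$\sum_ic_is_i^nR_{C_i}=0,\qquad n=0,1,2,\dots.\tag{14}$$
It follows that $\sum_ic_i(1-s_i)^nR_{C_i}=0$. Letting $n\to\infty$ gives the first identity in (11) for $y\ne0$. For $y=0$, that identity is the case $n=0$ of (14).

Finally, (12) now reduces to $A^*\sum_ic_iR_{Q_i}Ax=0$. With the choice (13), we obtain $\langle\sum_ic_iR_{Q_i}y,y\rangle=0$ for every $y$. Hence $\sum_ic_id_{Q_i}^2$ is constant along rays from the origin, where it vanishes. Its gradient is therefore zero, which is the second identity in (11). ∎

We now determine the relations that occur in (11), beginning with curved boundaries.

**Theorem 7.** *Let $H$ be separable, and let $\{C_i\}$ be a countable family of closed convex sets with $0\in\operatorname{int}C_i$. Assume one of the following conditions:*

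*(i) every $C_i$ is strictly convex;*

*(ii) $\sum_ic_i=0$, and every $C_i$ with $c_i>0$ is bounded and strictly convex.*

*Then $\sum_ic_iR_{C_i}=0$ if and only if $\sum_ic_iv_{C_i}=0$.*

*Proof.* One implication is (10). Assume that $\sum_ic_iR_{C_i}=0$, and abbreviate $P_i=P_{C_i}$ and $R_i=R_{C_i}$. Choose $r_i>0$ such that $C_i$ contains the ball of radius $r_i$ about $0$. The Minkowski functional $p_i$ of $C_i$ is convex and $1/r_i$-Lipschitz, and $\partial C_i=\{p_i=1\}$. Put $\pi_i(x)=x/p_i(x)$ when $p_i(x)>0$.

First, we discard the directions in which a normal line of one set is tangent to another. For strictly convex $C_i$ and arbitrary $j$, let $O_{ij}=\{p_j>p_i>0\}$. Let $W_{ij}$ consist of those $x\in O_{ij}$ for which the line
$$z+\mathbb R\,R_jz,\qquad z=\pi_i(x),$$
misses $\operatorname{int}C_i$. The set $O_{ij}\setminus W_{ij}$ is open. We claim that it is dense in $O_{ij}$.

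Let $z\in\partial C_i\setminus C_j$. Since $z$ is extreme, there are numbers $\delta$ of arbitrarily small modulus, $|\delta|<1$, with $z+\delta R_jz\notin C_i$. For $u=(1-\eta)z$ and small $\eta>0$, we have $u\in\operatorname{int}C_i\setminus C_j$ and $u+\delta R_ju\notin C_i$. Thus $z'=u+tR_ju\in\partial C_i$ for some $|t|\le|\delta|$. By (7), $R_jz'=(1+t)R_ju\ne0$, so the line associated with $z'$ contains $u$. Hence $z'\in O_{ij}\setminus W_{ij}$. As $z'$ can be taken arbitrarily close to $z$, the claim follows by homogeneity.

Remove from $H$ all sets $W_{ij}$ and the boundaries of all closed sets $\{p_i=p_j\}$. These sets are nowhere dense, so the remainder $G$ is dense by Baire's theorem. It is also invariant under multiplication by positive scalars.

Next, we show that
$$\sum_{j:\,p_j(x)=1}c_j=0\qquad\text{if }x\in G\cap\partial C_i\text{ and }C_i\text{ is strictly convex}.\tag{15}$$
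Fix $N\ge i$. There is an open ball $V$ about $x$, of radius at most $1$, such that for every $j\le N$:

- if $p_j(x)<1$, then $V\subset C_j$;
- if $p_j(x)=1$, then $V\cap C_j=V\cap C_i$;
- if $p_j(x)>1$, then $V\subset O_{ij}\setminus W_{ij}$.

By Lemma 1, the mapping $(p_i,P_1\pi_i,\dots,P_N\pi_i)$ is Gâteaux differentiable at points arbitrarily close to $x$. By homogeneity, we can choose such a point $z$ in $V\cap\partial C_i$. For $t>0$, set
$$S_j(t)=\frac{R_j((1+t)z)+R_j((1-t)z)-2R_jz}{t}.$$
Then $\sum_jc_jS_j(t)=0$ and $\|S_j(t)\|\le2\|z\|$. For $j\le N$, we distinguish three cases.

*Case 1: $p_j(x)<1$.* Here $S_j(t)=0$ for small $t$.

*Case 2: $p_j(x)=1$.* Points near $z$ are projected into $V$ by both $P_i$ and $P_j$, so these projections agree near $z$. For small $t$, therefore, $S_j(t)=R_i((1+t)z)/t$. This vector does not depend on $j$. Its norm is at least $r_i$, because $p_i((1+t)z)=1+t$.

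*Case 3: $p_j(x)>1$.* Let $\ell$ be the derivative of $p_i$ at $z$. Since $z+\mathbb R\,R_jz$ meets $\operatorname{int}C_i$, convexity gives $\ell(R_jz)\ne0$. Write $z=h+\alpha R_jz$ with $\ell(h)=0$, and put $u_t=z+th$ for real $t$. Since $\pi_i(u_t)=u_t+o(t)$, the mapping $t\mapsto P_ju_t$ is differentiable at $0$. Moreover,
$$u_t+\alpha tR_ju_t=(1+t)z+O(t^2).$$
By (7), $P_j((1+t)z)=P_ju_t+O(t^2)$. Hence $S_j(t)\to0$.

Letting $t\downarrow0$, we obtain
$$r_i\Bigl|\sum_{j\le N:\,p_j(x)=1}c_j\Bigr|\le2(\|x\|+1)\sum_{j>N}|c_j|.$$
Letting $N\to\infty$ proves (15).

We now deduce that, for nonzero $x\in G$,
$$\sum_{j:\,p_j(x)=s}c_j=0\qquad\text{for every }s>0.\tag{16}$$
Under (i), apply (15) to $x/s$. Under (ii), the same argument covers the values $s$ in $Y=\{p_i(x):c_i>0\}$, all of which are positive by boundedness. Since $\sum_jc_j=0$, the coefficients with $p_j(x)\notin Y$ then add up to zero. They are nonpositive, so they all vanish, and (16) follows.

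Summing (16) over $s>1$ shows that $\sum_ic_iv_{C_i}$ vanishes on $G$. Finally, given any $x\in H$, choose $x_n\in G$ with $\|x_n-(1-1/n)x\|\le n^{-2}$. For each $i$,
$$p_i(x_n)=(1-1/n)p_i(x)+O(n^{-2}),$$
so $v_{C_i}(x_n)\to v_{C_i}(x)$. Hence $\sum_ic_iv_{C_i}(x)=0$. ∎

For polyhedra, (5) and (9) show that the conclusion of Theorem 7 fails. The next theorem shows that (5) accounts for the whole failure. The use of the trace in its proof was suggested by the Dynkin–Specht–Wever argument [15] and by the role of orthogonal products in scissors congruence [16]. The expansion in oriented half-spaces is in the spirit of [17].

**Theorem 8.** *Let $\{C_i\}$ be a countable family of polyhedra in $H$ with $0\in\operatorname{int}C_i$. Suppose that, for some $m$, each is defined by at most $m$ inequalities. Then*
$$\sum_ic_iR_{C_i}=0\quad\Longleftrightarrow\quad\sum_ic_iv_{C_i}\in\mathcal N(H).\tag{17}$$
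*If the family is finite, finitely many products $v_Dv_E$ suffice on the right.*

*Proof.* The implication from right to left follows from (5), (9), and (10). For the converse, we lower the ranks of the polyhedra one step at a time.

First, we describe the derivative of $R_C$. Let $C$ have nonempty interior, normal space $U$, and at most $M$ defining inequalities. Write $C=C_0+U^\perp$ with $C_0\subset U$. There are at most $2^M$ nonempty faces $F$ of $C_0$. In the notation of Lemma 2, put
$$D_F=F+V_F^\perp,\qquad E_F=\operatorname{aff}F+N_F+U^\perp,$$
where complements are taken in $H$. These polyhedra have nonempty interiors and at most $2^M$ facets each. Their normal spaces lie in $V_F$ and $\operatorname{span}N_F$, respectively. Hence they are orthogonal, and
$$\operatorname{rank}D_F\le\dim F,\qquad\operatorname{rank}E_F\le\operatorname{rank}C-\dim F.\tag{18}$$

On $D_F\cap E_F=F+N_F+U^\perp$, the mapping $R_C$ is affine, and its linear part is the orthogonal projection onto $\operatorname{span}N_F$. Therefore, if $x$ lies on no facet hyperplane of any $D_F$ or $E_F$, then $R_C$ is affine near $x$ and
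$$\operatorname{rank}C-\operatorname{tr}R_C'(x)=\sum_F(\dim F)\,1_{D_F}(x)1_{E_F}(x).\tag{19}$$

Next, we orient all hyperplanes that can occur. Start with the hyperplanes in the descriptions of the $C_i$. For every polyhedron with nonempty interior whose defining hyperplanes have already been obtained, add the facet hyperplanes of all its sets $D_F$ and $E_F$. Repeating this countably many times gives a countable family $\mathcal H$ closed under the construction. By Baire's theorem, there is a vector $w$ parallel to no member of $\mathcal H$.

Each $L\in\mathcal H$ bounds exactly one closed half-space
$$L^+=\{x:\langle n,x\rangle\le b\}$$
for which either $b>0$, or $b=0$ and $\langle n,w\rangle<0$. Call a finite intersection of such half-spaces *admissible*. Admissible polyhedra contain $0$, and they contain $\varepsilon w$ in their interior for small $\varepsilon>0$. The given $C_i$ are admissible.

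For $x\in H$, put $x_\varepsilon=(1-\varepsilon)x+\varepsilon^2w$. The choice of orientation gives
$$\lim_{\varepsilon\downarrow0}1_D(x_\varepsilon)=1_D(x)\qquad\text{for every admissible }D.\tag{20}$$
Each member of $\mathcal H$ contains $x_\varepsilon$ for at most two values of $\varepsilon$. Consequently, an identity between absolutely summable combinations of indicators of admissible polyhedra holds everywhere as soon as it holds outside $\bigcup\mathcal H$.

Let $\mathcal V_k$ consist of the sums $\sum_ic_iv_{C_i}$ in which the polyhedra are admissible, have rank at most $k$, and have uniformly boundedly many facets. The bound may depend on the sum. By (10), the formula
$$\mathcal R\Bigl(\sum_ic_iv_{C_i}\Bigr)=\sum_ic_iR_{C_i}$$
defines a linear mapping on $\mathcal V_k+\mathcal N(H)$, and this mapping vanishes on $\mathcal N(H)$. We claim that, for $k\ge1$,
$$g\in\mathcal V_k,\quad\mathcal Rg=0\quad\Longrightarrow\quad g\in\mathcal V_{k-1}+\mathcal N(H).\tag{21}$$

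Write $g=\sum_ic_iv_{C_i}$ and $k_i=\operatorname{rank}C_i$. At a point $x\notin\bigcup\mathcal H$, directional differentiation of $\mathcal Rg=0$ gives $\sum_ic_iR'_{C_i}(x)=0$. The derivatives are orthogonal projections of rank at most $k$, so this series converges in trace norm. Taking traces and using (19), we obtain
$$\sum_ic_ik_i=\sum_ic_i\sum_F(\dim F)\,1_{D_F}1_{E_F}\qquad\text{outside }\bigcup\mathcal H,\tag{22}$$
where the inner sum runs over the faces associated with $C_i$.

The terms with $\dim F=0$ vanish. Those with $\dim F=k$ add up to
$$k\sum_{i:\,k_i=k}c_i(1-v_{C_i}).$$
In every other term, both $D_F$ and $E_F$ have rank less than $k$, by (18). Outside $\bigcup\mathcal H$, the indicator of each of their facet half-spaces equals $1_{L^+}$ or $1-1_{L^+}$. Multiplying out, we express $1_{D_F}1_{E_F}$ as a signed sum of products
$$1_D1_E=1-v_D-v_E+v_Dv_E,$$
where $D$ and $E$ are admissible, orthogonal, and of rank less than $k$. The number of products and the numbers of facets are bounded independently of $i$. Hence (22) takes the form
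$$k\sum_{i:\,k_i=k}c_iv_{C_i}=\kappa+g_1+g_2,\qquad\kappa\in\mathbb R,\quad g_1\in\mathcal V_{k-1},\quad g_2\in\mathcal N(H).$$
By (20), this identity holds everywhere. Evaluating it at $0$ gives $\kappa=0$, and (21) follows.

Finally, the component in $\mathcal V_{k-1}$ supplied by (21) is again annihilated by $\mathcal R$. Since $\mathcal V_0=\{0\}$, applying (21) for $k=m,m-1,\dots,1$ proves (17). Each step takes finite sums to finite sums. ∎

We can now answer the identification problem for both classes of sets.

**Theorem 9.** *Suppose that the origin is interior to every set of two systems, and let $\Delta=\Gamma-\Gamma'$.*

*(i) Let $H$ and $K$ be separable, and let all sets of the first system be bounded and strictly convex. Then the systems are equivalent if and only if $\Delta=0$.*

*(ii) Let all sets of both systems be polyhedra with a uniformly bounded number of facets. Then the systems are equivalent if and only if*
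$$\Delta(0,\cdot)\in\mathcal N(K)\quad\text{and}\quad\Delta(\cdot,y)-\Delta(0,y)\in\mathcal N(H)\ \text{ for every }y\in K.\tag{23}$$

*Proof.* In (i), sufficiency is Theorem 5. Conversely, equivalence gives (11). Its second identity and Theorem 7(ii) yield $\sum_ic_i1_{Q_i}(y)=0$ for every $y$. We may therefore apply Theorem 7(ii) to its first identity, with coefficients $c_i1_{Q_i}(y)$. This gives $\Delta(\cdot,y)=0$.

For (ii), apply Theorem 8 to both identities in (11), noting that
$$\sum_ic_iv_{Q_i}(y)=-\Delta(0,y),\qquad\sum_ic_i1_{Q_i}(y)v_{C_i}(x)=\Delta(0,y)-\Delta(x,y).$$
This gives (23). ∎

**Remark 10.** Three examples mark the limits of these results.

(i) Theorem 5 fails if the series is replaced by an integral. A uniformly random line through the origin of $\mathbb R^2$ has the same coverage function as the set $\{0\}$. The mean projections are $I/2$ and $0$.

(ii) A single operator $A$ need not suffice in Theorem 9(i). Reflecting a ball $Q$ in the closure of the range of $A$ leaves $d_Q(Ax)$ unchanged, and hence also $A^*R_QA$. The ball itself changes if its center lies outside that subspace.

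(iii) Neither Theorem 7 nor Theorem 8 extends to all convex sets. In the space of symmetric $2\times2$ matrices with the Frobenius norm, let $D=\{X\succeq-I\}$ and $E=\{X\preceq I\}$. The projections truncate eigenvalues, so $R_D+R_E=R_{D\cap E}$. The function $v_Dv_E$ is discontinuous on a relatively open piece of a circular cone. Members of $\mathcal N(H)$ are continuous outside countably many planes, so $v_Dv_E\notin\mathcal N(H)$.

We do not classify the relations among arbitrary convex sets, and we do not know whether the bound on the number of facets can be dropped.

For the MSSFP that bound is automatic, and the answer takes an explicit form.

**Theorem 11.** *Two finite systems of polyhedra, each polyhedron having the origin in its interior, are equivalent if and only if $\Gamma-\Gamma'$ is a finite linear combination of functions*
$$v_D(x)v_E(x)1_Q(y)\qquad\text{and}\qquad v_{D'}(y)v_{E'}(y).\tag{24}$$
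*Here $D,E\subset H$ and $D',E'\subset K$ are orthogonal pairs of polyhedra containing the origin, and $Q$ is one of the sets $Q_i$.*

*Proof.* Every such combination satisfies (23). Conversely, suppose that the systems are equivalent. By the last assertion of Theorem 8, all functions in (23) are finite combinations of the required products. Choose a basis $1_{S_1},\dots,1_{S_r}$ of the span of the $1_{Q_i}$ from among these indicators, and write
$$\Delta(x,y)-\Delta(0,y)=\sum_{l=1}^rg_l(x)1_{S_l}(y).$$
By linear independence, there are points $y_1,\dots,y_r$ for which the matrix $(1_{S_l}(y_j))$ is invertible. Each $g_l$ is therefore a linear combination of the functions $\Delta(\cdot,y_j)-\Delta(0,y_j)$. This gives the terms of the first kind in (24), and $\Delta(0,\cdot)$ gives those of the second. ∎
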